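\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\bp}{\mathbf p}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Saddle-point expansions without a lattice or Cram\'er condition,\\
and the mean absolute deviation of i.i.d.\ sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S_N$ be a sum of $N$ independent copies of a non-degenerate random variable with mean $\mu$.
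For Bernoulli summands, Elezovi\'c expanded $\E|S_N-N\mu|$ to all orders in integer powers of
$N^{-1}$, with bounded oscillating coefficients. We prove an expansion of this form for every law
with enough moments, with no lattice, Cram\'er or Diophantine condition. A moment of order $2M+2$
gives the relative remainder $o(N^{-M})$. An exponential moment gives the bound
$C^{M+1}M!\,N^{-M-1}$ for all $M$ and $N$; the coefficients are then absolutely convergent sums over
complex critical points of the characteristic function. In the lattice case they reduce to
Bernoulli polynomials. For non-lattice laws that are finitely supported, or symmetric with an
exponential moment, we give necessary and sufficient conditions for the oscillating part to decay at
a given polynomial rate. In particular, for a law with $\nu+1\ge3$ atoms its relative size is never
$o(N^{-\nu})$, and it is $O(N^{-\nu})$ exactly when the ratios of the differences of the atoms form
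a badly approximable vector.
\end{abstract}

% =====================================================================
\section{Introduction}

Let $X,X_1,X_2,\dots$ be independent and identically distributed, with mean $\mu$ and variance
$\sigma^2>0$, and let $S_N=X_1+\dots+X_N$. We study the mean absolute deviation of $S_N$, divided by
its Gaussian value:
\[
  D_N:=\frac{\E|S_N-N\mu|}{\sqrt{2N\sigma^2/\pi}} .
\]
Throughout we write
\[
  Y=\frac{X-\mu}{\sigma},\qquad \varphi(u)=\E e^{iuY},\qquad \eta(u)=1-|\varphi(u)| ,
\]
and $\kappa_j$ is the $j$-th cumulant of $Y$.

When $X$ is a Bernoulli variable with parameter $p=1-q$, the first correction to $D_N\to1$ was found
by Frame~\cite{frame} and Johnson~\cite{johnson}. Elezovi\'c~\cite[Theorem 4.2]{el1} obtained all of
them:
\begin{equation}\label{eq:el}
  D_N=\sum_{m=0}^{M}\frac{d_m(h_N;p)}{N^m}+O(N^{-M-1}),\qquad h_N=\lceil Np\rceil-Np,
\end{equation}
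uniformly for $p$ in compact subsets of $(0,1)$. The $d_m$ are generated recursively from the
Bernoulli polynomials $B_j$, beginning with $d_0=1$ and $d_1=\frac1{12}-B_2(h)/(2pq)$. The proof
depends on De~Moivre's formula, which turns the expectation into one gamma quotient. The same method
has since been applied to the Poisson, negative binomial and hypergeometric laws~\cite{el2}. Higher
absolute moments of the binomial are treated in~\cite{el3}, and a multinomial analogue
in~\cite{banic}. All of this work concerns lattice distributions.

For general summands, two cases are classical. Under Cram\'er's condition
$\liminf_{u\to\infty}\eta(u)>0$ one may integrate the Edgeworth series, which gives an expansion
$\sum\delta_mN^{-m}$ with constant coefficients; see von~Bahr~\cite{vonbahr} and Bhattacharya and
Ranga Rao~\cite[\S20]{br}. For lattice laws there is Esseen's expansion with periodic
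corrections~\cite{esseen}, and Hall~\cite{hall} derived expansions of moments.

A variable taking the three values $0,1,\sqrt2$ belongs to neither class. In this intermediate range
the literature is mainly concerned with the error of the ordinary Edgeworth series. Angst and
Poly~\cite{ap} validate that series to a finite order under a polynomial lower bound on $\eta$.
Bobkov~\cite{bobkov} shows that such bounds are equivalent, up to logarithms, to polynomial rates in
the Kolmogorov distance. Closest to the present paper is the work of Dolgopyat and Fernando~\cite{df}
on laws with $\nu+1$ atoms. They show that the error for the distribution function is typically of
order $N^{-\nu/2}$, and they describe its leading term when the law is chosen at random. Dolgopyat
and Hafouta~\cite{dh} obtain oscillating expansions of every order, for bounded integer-valued
summands. We know of no earlier expansion of $D_N$ to all orders that is free of arithmetic and
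smoothness assumptions.

We prove two results.

\begin{itemize}
\item[(A)] \emph{The complete expansion.} If $X$ has an exponential moment, then for all $M\ge0$ and
$N\ge1$
\[
  \Bigl|D_N-\sum_{m=0}^M\frac{d_m(N)}{N^m}\Bigr|\le\frac{C^{M+1}M!}{N^{M+1}},
  \qquad d_m(N)=\sum_{t}c_m(t)\,\varphi(\zeta_t)^N .
\]
Here $t$ runs over the high local maxima of $|\varphi|$ on $\R$, and $\zeta_t$ is the complex zero of
$\varphi'$ next to $t$. The $c_m(t)$ are explicit and absolutely summable, and
$|\varphi(\zeta_t)|\le1$. A version with remainder $o(N^{-M})$ needs only $2M+2$ moments. See
Theorem~\ref{thm:main}; the expansion \eqref{eq:el} is the case of two atoms.
\item[(B)] \emph{The size of the oscillation.} Let $X$ be non-lattice, and either finitely supported
or symmetric with an exponential moment. For $0<b<M$, the difference
$D_N-\sum_{m\le M}\delta_mN^{-m}$ is $O(N^{-1-b})$ if and only if
$\liminf_{u\to\infty}u^{2/b}\eta(u)>0$; see Theorem~\ref{thm:size}. The consequences for laws with
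$\nu+1$ atoms are drawn in Corollary~\ref{cor:atoms}.
\end{itemize}

The lower bound in (B) concerns the single centre $N\mu$, and it holds for every choice of atoms and
probabilities. We therefore cannot isolate one frequency by taking a supremum over centres or by
averaging over the law. Cancellation between the terms of $d_1(N)$ has to be excluded by the choice
of $N$ alone, which is done in Section~\ref{sec:align}.

\medskip\noindent
\textbf{Convention on hypotheses and constants.} We assume one of
\[
  (\mathrm H_M)\quad \E Y^{2M+2}\le\Gamma\quad(M\ge1\text{ an integer}),
  \qquad\qquad
  (\mathrm H_\infty)\quad \E e^{|Y|/\Gamma}\le2 .
\]
Every law with an exponential moment satisfies $(\mathrm H_\infty)$ for some $\Gamma$. The letters
$c,C$ denote positive constants that may change from line to line. In Sections~\ref{sec:local}
and~\ref{sec:mad} they depend only on $\Gamma$ under $(\mathrm H_\infty)$, and only on $\Gamma$ and
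$M$ under $(\mathrm H_M)$. In Sections~\ref{sec:bounds} and~\ref{sec:align} they may depend on the
law, on $b$ and on $M$. We write $[z^j]$ for a Laurent coefficient at $0$, and put $(-1)!!=1$ and
$(-3)!!=-1$.

\medskip
The method replaces De~Moivre's formula by the Fourier integral for absolute moments used
in~\cite{vonbahr}, and cuts it into windows around the maxima of $|\varphi|$, as in~\cite{df}. Each
window is evaluated at a complex saddle point. This keeps the powers of $N$ integral, and the kernel
$u^{-2}$ makes the errors summable over infinitely many windows. The coefficient formula for one
window is Perron's~\cite{perron}. We need it with a remainder that is uniform over the windows and
explicit in $M$, so we prove it in Section~\ref{sec:laplace}.

% =====================================================================
\section{Laplace integrals with a displaced saddle point}\label{sec:laplace}

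Fix $0<r\le1$; constants in this section depend only on $r$. Call a function $P$ \emph{admissible}
if it is analytic on the closed disc $|s|\le4r$ and
\[
  P(0)=0,\qquad \Re P'(0)=0,\qquad |P'(0)|\le\frac r{100},\qquad
  |P''(s)+1|\le\frac1{100}\quad(|s|\le4r).
\]
By Taylor's formula, an admissible function satisfies $\Re P(s)\le-s^2/4$ for real $|s|\le4r$.

\begin{lemma}[The saddle point]\label{lem:saddle}
If $P$ is admissible, then $P'$ has exactly one zero $s_*$ in $|s|\le4r$. It satisfies
$|s_*|\le r/50$ and $\Re P(s_*)\le0$.
\end{lemma}

\begin{proof}
The map $s\mapsto s+P'(s)$ sends the disc into itself and has Lipschitz constant at most $1/100$.
Its unique fixed point satisfies $|s_*|\le|P'(0)|+|s_*|/100$, so $|s_*|\le r/50$. Taylor's formula at
$s_*$ gives
\begin{equation}\label{eq:taylor}
  \bigl|P(s)-P(s_*)+\tfrac12(s-s_*)^2\bigr|\le\tfrac1{200}|s-s_*|^2\qquad(|s|\le4r).
\end{equation}
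At $s=\Re s_*$ we have $(s-s_*)^2=-|s-s_*|^2$. Hence $\Re P(s_*)\le\Re P(\Re s_*)\le0$.
\end{proof}

For $|z|\le3r$ put
\begin{equation}\label{eq:V}
  V(z)=-\frac{2\bigl(P(s_*+z)-P(s_*)\bigr)}{z^2}.
\end{equation}
By \eqref{eq:taylor} we have $|V-1|\le1/100$, and powers of $V$ are taken with the principal branch.
For $g$ meromorphic near $s_*$ define
\[
  L_m(g)=(2m-1)!!\;[z^{2m}]\,g(s_*+z)\,V(z)^{-m-1/2},\qquad m\ge-1 .
\]

\begin{lemma}[Uniform Laplace expansion]\label{lem:laplace}
Let $P$ be admissible, $N\ge1$ and $M\ge0$.
\begin{itemize}
\item[(a)] If $g$ is analytic and $|g|\le A$ on $|s|\le4r$, then $|L_m(g)|\le AC^{m+1}m!$ for
$m\ge0$, and
\[
  \Bigl|\int_{-r}^re^{NP(s)}g(s)\,ds-\sqrt{\frac{2\pi}N}\,e^{NP(s_*)}
  \sum_{m=0}^{M-1}\frac{L_m(g)}{N^m}\Bigr|\le\frac{AC^{M+1}M!}{N^{M+1/2}} .
\]
\item[(b)] If $P'(0)=0$ and $g(s)=s^{-2}$, then $|L_m(g)|\le C^{m+1}m!$ for $m\ge0$, and
\[
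  \Bigl|\int_{-r}^r\frac{e^{NP(s)}-1}{s^2}\,ds-\frac2r-\sqrt{\frac{2\pi}N}
  \sum_{m=-1}^{M-1}\frac{L_m(g)}{N^m}\Bigr|\le\frac{C^{M+1}M!}{N^{M+1/2}} .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $w(z)=zV(z)^{1/2}$. Then $P(s_*+z)=P(s_*)-w(z)^2/2$ and $|w(z)-z|\le|z|/100$. By Rouch\'e's
theorem each $w$ with $|w|<2r$ has exactly one preimage $z(w)$ in $|z|<3r$. The function $z(w)$ is
analytic, and Cauchy's estimate gives $|z'(w)|\le6$ for $|w|\le3r/2$. Put
\[
  G(w)=g(s_*+z(w))\,z'(w)=\sum_jG_jw^j .
\]
Changing variables in the residue of $G(w)w^{-2m-1}$ shows that $L_m(g)=(2m-1)!!\,G_{2m}$. The
segment $-r\le s\le r$ is mapped to a path in $|w|<3r/2$ whose endpoints $w_\pm$ lie within $r/30$ of
$\pm r$. On the segments from $\pm r$ to $w_\pm$ we have $\Re w^2\ge r^2/2$. Errors of size
$Ne^{-Nr^2/4}$ will be acceptable, because $e^{-x}\le M!\,x^{-M}$ gives
\begin{equation}\label{eq:exp}
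  Ne^{-Nr^2/4}\le C^{M+1}M!\,N^{-M-1/2}.
\end{equation}

(a) We have $|G_j|\le6A(3r/2)^{-j}$, which gives the bound on $L_m(g)$. By Cauchy's theorem the
integral equals
\[
  e^{NP(s_*)}\Bigl(\int_{-r}^re^{-Nw^2/2}G(w)\,dw+O(Ae^{-Nr^2/4})\Bigr),
\]
and $|e^{NP(s_*)}|\le1$ by Lemma~\ref{lem:saddle}. Summing geometric series, separately for
$|w|\le r$ and $|w|>r$, we obtain
\[
  \Bigl|G(w)\mathbf 1_{|w|\le r}-\sum_{j<2M}G_jw^j\Bigr|\le18A\,(|w|/r)^{2M}\qquad(w\in\R).
\]
Integrate this against $e^{-Nw^2/2}$. Odd powers give zero, and
\[
  \int_\R e^{-Nw^2/2}w^{2m}\,dw=\sqrt{2\pi/N}\,(2m-1)!!\,N^{-m}.
\]
Since $(2M-1)!!\le2^MM!$, part (a) follows.

(b) Now $s_*=0$ and $G=-(1/z(w))'$. Thus $G$ has no residue, and $G=G_{-2}w^{-2}+\widetilde G$ with
$G_{-2}=V(0)^{1/2}$. The function $\widetilde G$ is analytic, and $|\widetilde G|\le C$ on
$|w|\le3r/2$ by the maximum principle. The function $(e^{-Nw^2/2}-1)G(w)$ is analytic, so the path may
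be moved off the origin. Along the new path $\int G\,dw=-2/r$. Therefore
\[
  \int_{-r}^r\frac{e^{NP(s)}-1}{s^2}\,ds-\frac2r=\int_{w_-}^{w_+}e^{-Nw^2/2}G(w)\,dw .
\]
The part with $\widetilde G$ is treated as in (a). For the polar part, integration by parts gives
\[
  \int_{w_-}^{w_+}\frac{e^{-Nw^2/2}}{w^2}\,dw
  =\Bigl[-\frac{e^{-Nw^2/2}}w\Bigr]_{w_-}^{w_+}-N\int_{w_-}^{w_+}e^{-Nw^2/2}dw
  =-\sqrt{2\pi N}+O(Ne^{-Nr^2/4}).
\]
As $L_{-1}(g)=-G_{-2}$, this produces the term $m=-1$.
\end{proof}

% =====================================================================
\section{The local maxima of the characteristic function}\label{sec:local}

Near any point where $|\varphi|$ is close to $1$, the function $\varphi$ resembles a rotated copy of
itself near $0$. This comes from the identity
\begin{equation}\label{eq:L2}
  2\eta(t)=\min_{\theta\in\R}\E\bigl|e^{itY}-e^{i\theta}\bigr|^2 ,
\end{equation}
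where the minimum is attained at $\theta=\arg\varphi(t)$. The triangle inequality in $L^2$ gives
\begin{equation}\label{eq:subadd}
  \sqrt{\eta(t-t')}\le\sqrt{\eta(t)}+\sqrt{\eta(t')} .
\end{equation}

When $\eta(t)\le\frac12$, let $\ell_t(s)=\log\bigl(\varphi(t+s)/\varphi(t)\bigr)$ for small $s$, with
$\ell_t(0)=0$. Under $(\mathrm H_\infty)$ put $P_t=\ell_t$. Under $(\mathrm H_M)$ let $P_t$ be the
Taylor polynomial of $\ell_t$ at $0$ of degree $2M+2$.

\begin{lemma}[The high maxima]\label{lem:peaks}
There are constants $r\in(0,1]$ and $\varepsilon\in(0,\frac12]$ such that the set
\[
  T=\{t\in\R:\ |\varphi|\text{ has a local maximum at }t,\ \eta(t)\le\varepsilon\}
\]
has the following properties.
\begin{itemize}
\item[(a)] For $t\in T$ the function $P_t$ is admissible, and $\Re\ell_t(s)\le-s^2/4$ for real
$|s|\le r$.
\item[(b)] We have $0\in T$, and distinct points of $T$ are more than $5r$ apart.
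\item[(c)] If $\eta(u)\le\varepsilon$, there is $t\in T$ with $|t-u|\le r$ and $\eta(t)\le\eta(u)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\eta(u)\le\frac12$. Under $(\mathrm H_M)$ the derivatives of $\varphi$ up to order $2M+2$ are
bounded by $C$ on $\R$. Under $(\mathrm H_\infty)$ the function $\varphi$ is analytic and bounded by
$2$ in a strip of half-width $1/\Gamma$. In both cases there is a constant $r_0\le1$ such that
$|\varphi(u+s)-\varphi(u)|\le\frac14$ and $|\ell_u'''(s)|\le C$ for real $|s|\le r_0$, and such that
$P_u$ is analytic with $|P_u'''(s)|\le C$ for complex $|s|\le r_0$.

Let $\theta=\arg\varphi(u)$. Since $\E Y^4\le C$, the Cauchy--Schwarz inequality and \eqref{eq:L2}
give
\[
  |\varphi^{(j)}(u)-e^{i\theta}\varphi^{(j)}(0)|\le C\sqrt{\eta(u)}\qquad(j=0,1,2).
\]
Hence, for a constant $C_1$,
\[
  |\ell_u'(0)|\le C_1\sqrt{\eta(u)},\qquad
  |\ell_u''(s)+1|,\ |P_u''(s)+1|\le C_1\bigl(\sqrt{\eta(u)}+|s|\bigr),
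\]
for real and complex $|s|\le r_0$ respectively. Choose $r$ with $5r\le r_0$ and $5C_1r\le1/200$. Then
choose $\varepsilon$ with $C_1\sqrt\varepsilon\le r/200$.

Suppose $\eta(u)\le\varepsilon$. The second derivative of $\log|\varphi|$ is at most $-0.99$ on
$[u-5r,u+5r]$, and its first derivative at $u$ has modulus at most $r/100$. So $\log|\varphi|$ has
exactly one critical point in this interval. That point is its maximum there and lies within $r$ of
$u$. This proves (b) and (c). If $u\in T$, then also $\Re\ell_u'(0)=0$, and (a) follows.
\end{proof}

For $t\in T$, let $s_t$ and $V_t$ be the saddle point and the function \eqref{eq:V} belonging to
$P_t$. Define
\begin{equation}\label{eq:data}
\begin{gathered}
  \zeta_t=t+s_t,\qquad \lambda_t=\varphi(t)\,e^{P_t(s_t)},\\
  c_m(t)=-(2m-3)!!\;[z^{2m-2}]\,\frac{V_t(z)^{1/2-m}}{(\zeta_t+z)^2}\qquad(m\ge0).
\end{gathered}
\end{equation}
None of these depends on $N$. Under $(\mathrm H_\infty)$ they have the simple description
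\[
  \varphi'(\zeta_t)=0,\qquad \lambda_t=\varphi(\zeta_t),\qquad
  V_t(z)=-\frac2{z^2}\log\frac{\varphi(\zeta_t+z)}{\varphi(\zeta_t)} .
\]
In both cases $c_m(t)=-L_{m-1}(g_t)$ with $g_t(s)=(t+s)^{-2}$. For $t\ne0$ we have $|t|>5r$, so
$|g_t|\le25t^{-2}$ on $|s|\le4r$. Lemmas~\ref{lem:saddle} and~\ref{lem:laplace} therefore give
\begin{equation}\label{eq:coefbounds}
  |\lambda_t|\le|\varphi(t)|\le1,\qquad |c_m(t)|\le\frac{C^{m+1}m!}{1+t^2}.
\end{equation}
At the origin, $\zeta_0=0$ and $\lambda_0=1$.

% =====================================================================
\section{The mean absolute deviation}\label{sec:mad}

\begin{theorem}[Mean absolute deviation of an i.i.d.\ sum]\label{thm:main}
Assume $(\mathrm H_M)$ or $(\mathrm H_\infty)$, and with the corresponding data \eqref{eq:data} put
\begin{equation}\label{eq:dm}
  d_m(N)=\sum_{t\in T}c_m(t)\,\lambda_t^N .
\end{equation}
The series converges absolutely, its sum is real, $d_0(N)=1$, and $|d_m(N)|\le C^{m+1}m!$.
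\begin{itemize}
\item[(i)] Under $(\mathrm H_\infty)$, for all $N\ge1$ and $M\ge0$,
\begin{equation}\label{eq:main}
  \Bigl|D_N-\sum_{m=0}^M\frac{d_m(N)}{N^m}\Bigr|\le\frac{C^{M+1}M!}{N^{M+1}},
\end{equation}
where $C$ depends only on $\Gamma$. The choice $M=\lfloor N/(eC)\rfloor$ makes the error
$O(e^{-cN})$.
\item[(ii)] Under $(\mathrm H_M)$, for a fixed law and $N\to\infty$,
\[
  D_N=\sum_{m=0}^M\frac{d_m(N)}{N^m}+o(N^{-M}).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Convergence and the bound on $d_m(N)$ follow from \eqref{eq:coefbounds} and
Lemma~\ref{lem:peaks}(b). The terms at $t$ and $-t$ are complex conjugates. Also $c_0(0)=1$, and
$c_0(t)=0$ for $t\ne0$.

Insert $y=(S_N-N\mu)/\sigma$ in $|y|=\frac1\pi\int_\R(1-\cos uy)u^{-2}du$ and take expectations. The
imaginary part of $\varphi(u)^N$ is odd and is $O(u^2)$ at $0$, so
\[
  -\sqrt{2\pi N}\,D_N=\int_\R\frac{\varphi(u)^N-1}{u^2}\,du .
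\]
The windows $[t-r,t+r]$, $t\in T$, are disjoint, and $|\varphi|<1-\varepsilon$ outside them by
Lemma~\ref{lem:peaks}(c). Hence
\begin{equation}\label{eq:windows}
  -\sqrt{2\pi N}\,D_N=\int_{-r}^r\frac{e^{N\ell_0(s)}-1}{s^2}\,ds-\frac2r
  +\sum_{t\in T\setminus\{0\}}\varphi(t)^N\!\int_{-r}^r\frac{e^{N\ell_t(s)}}{(t+s)^2}\,ds
  +O(e^{-\varepsilon N}).
\end{equation}

(i) Here $\ell_t=P_t$. Apply Lemma~\ref{lem:laplace}(b) at $t=0$, and Lemma~\ref{lem:laplace}(a) with
$A=25t^{-2}$ at the other points. The main terms add up to
\[
  \sqrt{\frac{2\pi}N}\sum_{t\in T}\lambda_t^N\sum_{m=-1}^{M-1}\frac{L_m(g_t)}{N^m}
  =-\sqrt{2\pi N}\sum_{m=0}^M\frac{d_m(N)}{N^m}.
\]
Since $\sum_{t\ne0}t^{-2}\le C$, the errors add up to at most $C^{M+1}M!\,N^{-M-1/2}$. The last term
of \eqref{eq:windows} is absorbed as in \eqref{eq:exp}. This proves \eqref{eq:main}. For the stated
choice of $M$, the bound is at most $C(CM/N)^M\le Ce^{-M}$.

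(ii) The functions $\varphi,\varphi',\dots,\varphi^{(2M+2)}$ are bounded and uniformly continuous on
$\R$, and $|\varphi|\ge\frac14$ on the windows. So the functions $\ell_t^{(2M+2)}$, $t\in T$, have a
common modulus of continuity on $[-r,r]$. Consequently
\[
  |\ell_t(s)-P_t(s)|\le\omega(s)\,s^{2M+2},
\]
where $\omega$ is bounded, independent of $t$, and tends to $0$ as $s\to0$. Both $\ell_t(s)$ and
$P_t(s)$ have real part at most $-s^2/4$. Therefore
\[
  |e^{N\ell_t(s)}-e^{NP_t(s)}|\le N\omega(s)\,s^{2M+2}e^{-Ns^2/4}.
\]
Moreover $\sum_{t\in T}(t+s)^{-2}\le Cs^{-2}$ for $0<|s|\le r$. Replacing every $\ell_t$ by $P_t$ thus
changes the right side of \eqref{eq:windows} by at most
\[
  CN\int_{-r}^r\omega(s)\,s^{2M}e^{-Ns^2/4}\,ds=o(N^{1/2-M}).
\]
After this replacement, the argument of (i) applies.
\end{proof}

We call $\delta_m:=c_m(0)$ the \emph{smooth part} of $d_m(N)$. For the orders covered by the theorem
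it is a universal polynomial in $\kappa_3,\dots,\kappa_{2m+2}$:
\[
  \delta_1=\frac{\kappa_3^2-\kappa_4}{24},\qquad
  \delta_2=\frac{\kappa_6}{240}-\frac{\kappa_3\kappa_5}{48}-\frac{5\kappa_4^2}{384}
  +\frac{35\kappa_3^2\kappa_4}{576}-\frac{35\kappa_3^4}{1152}.
\]
The cumulant $\kappa_{2M+2}$ does occur in $\delta_M$, so part (ii) uses no more moments than its
coefficients do. The first full coefficient is
\begin{equation}\label{eq:Theta}
  d_1(N)=\frac{\kappa_3^2-\kappa_4}{24}-\Theta_N,\qquad
  \Theta_N:=\sum_{t\in T\setminus\{0\}}\frac{\lambda_t^N}{\zeta_t^2\,V_t(0)^{1/2}} .
\end{equation}

Under Cram\'er's condition, $\sup_{t\ne0}|\lambda_t|<1$, and the theorem returns the classical series
$\sum\delta_mN^{-m}$. In the lattice case the sum \eqref{eq:dm} can be evaluated.

\begin{corollary}[Lattice laws]\label{cor:lattice}
Let $X$ be integer-valued with maximal span $1$. Put $h_N=\lceil N\mu\rceil-N\mu$, let
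$W(z)=2\sum_{j\ge2}\kappa_j(-z)^{j-2}/j!$ as a formal series, and define
\begin{equation}\label{eq:lattice}
  d_m^*(h)=(-1)^m(2m-3)!!\sum_{j=0}^{2m}\frac{(j-1)\,B_j(h)}{j!\,\sigma^j}\;
  [z^{2m-j}]\,W(z)^{1/2-m}.
\end{equation}
Only $\kappa_2,\dots,\kappa_{2m+2}$ enter this formula. For a fixed law and fixed $M$, the difference
$D_N-\sum_{m\le M}d_m^*(h_N)N^{-m}$ is $o(N^{-M})$ under $(\mathrm H_M)$ and $O(N^{-M-1})$ under
$(\mathrm H_\infty)$.
\end{corollary}

\begin{proof}
The function $|\varphi|$ has period $2\pi\sigma$ and equals $1$ only at the points $t_k=2\pi\sigma k$.
Any other points of $T$ are finite in number in each period, so their contribution to \eqref{eq:dm}
is exponentially small. At $t_k$ we have $P_{t_k}=P_0$, $\zeta_{t_k}=t_k$ and
$\lambda_{t_k}^N=e^{2\pi ikh_N}$. The Fourier series
$B_j(h)=-j!\sum_{k\ne0}(2\pi ik)^{-j}e^{2\pi ikh}$, valid for $j\ge2$ and $0\le h\le1$, gives
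\[
  \sum_{k\in\Z}\frac{e^{2\pi ikh}}{(t_k+iz)^2}=\sum_{j\ge0}\frac{(j-1)B_j(h)}{j!\,\sigma^j}\,z^{j-2}
\]
for small $z\neq0$. Finally, $V_0(iz)$ agrees with $W(z)$ to the order needed, and replacing $z$ by
$iz$ in \eqref{eq:data} multiplies the coefficient of $z^{2m-2}$ by $(-1)^{m-1}$.
\end{proof}

\begin{example}[The binomial case]
Formula \eqref{eq:lattice} gives
\[
  d_1^*(h)=\delta_1-\frac{B_2(h)}{2\sigma^2},\qquad
  d_2^*(h)=\delta_2+\frac{5\kappa_3^2-3\kappa_4}{48\sigma^2}B_2(h)
  +\frac{\kappa_3}{6\sigma^3}B_3(h)+\frac{B_4(h)}{8\sigma^4}.
\]
For a Bernoulli variable, $\delta_1=\frac1{12}$ and
\[
  p^2q^2\,d_2^*(h)=\frac{1+5p^2q^2}{1440}+\frac{1-pq}{24}B_2(h)+\frac{q-p}6B_3(h)+\frac18B_4(h),
\]
in agreement with~\cite{el1}. Here $T=2\pi\sigma\Z$ exactly, so $d_m(N)=d_m^*(h_N)$. One value of
$\Gamma$ serves for all $p$ in a compact subset of $(0,1)$. Thus Theorem~\ref{thm:main}(i) contains
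\eqref{eq:el} with its uniformity, and adds the dependence of the remainder on $M$. The two families
of polynomials coincide at every order: for irrational $p$ because $(h_N)$ is dense in $[0,1]$, and
for rational $p$ by continuity.
\end{example}

\begin{remark}[Limits and averages]
By dominated convergence, the Ces\`aro mean of $d_m(N)$ is $\sum_{\lambda_t=1}c_m(t)$. For a
non-lattice law we have $|\lambda_t|<1$ for all $t\ne0$, so $d_m(N)\to\delta_m$. This does not allow
us to replace $d_m(N)$ by $\delta_m$ in the expansion, since the convergence can be slow.
\end{remark}

% =====================================================================
\section{Two-sided bounds}\label{sec:bounds}

From now on we assume $(\mathrm H_\infty)$. For a fixed $M\ge1$, define the oscillating part of $D_N$
and its majorant by
\[
  \Delta_N=D_N-\sum_{m=0}^M\frac{\delta_m}{N^m},\qquad
  E_N=\sum_{t\in T\setminus\{0\}}\frac{|\lambda_t|^N}{t^2}.
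\]
By \eqref{eq:coefbounds}, \eqref{eq:main} and \eqref{eq:Theta},
\begin{equation}\label{eq:Delta}
  -N\Delta_N=\Theta_N+O\bigl(N^{-1}E_N+N^{-M}\bigr),\qquad|\Theta_N|\le CE_N .
\end{equation}

\begin{theorem}[Exact order of the oscillation]\label{thm:size}
Let $X$ be non-lattice and have an exponential moment. Let $0<b<M$, and put
\[
  \Lambda_b=\liminf_{u\to\infty}u^{2/b}\eta(u)\in[0,\infty].
\]
\begin{itemize}
\item[(a)] If $\Lambda_b>0$, then $\Delta_N=O(N^{-1-b})$. If $\Lambda_b=\infty$, then
$\Delta_N=o(N^{-1-b})$.
\item[(b)] Suppose in addition that $X-\mu$ is symmetric or that $X$ takes finitely many values. Then
both converses hold. More precisely, $\liminf_NN^{1+b}\Delta_N<0$ if $\Lambda_b<\infty$, and this
lower limit is $-\infty$ if $\Lambda_b=0$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
Fix $0<a<\Lambda_b$. The function $\eta$ is continuous, even, and positive away from $0$. So there is
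$y_0>0$ such that $|u|\ge5r$ and $\eta(u)\le4y_0$ imply $\eta(u)\ge a|u|^{-2/b}$.

Let $0<y\le y_0$. By \eqref{eq:subadd} and Lemma~\ref{lem:peaks}(b), the points $t\in T$ with
$\eta(t)\le y$ are at mutual distances at least $(a/4y)^{b/2}$. One of them is $0$, so the sum of
$t^{-2}$ over the others is at most $4(4y/a)^b$. Now use $|\lambda_t|^N\le e^{-N\eta(t)}$ and group
the points according to $l-1<N\eta(t)\le l$. This gives
\[
  E_N\le\sum_{l\ge1}4e^{1-l}\Bigl(\frac{4l}{aN}\Bigr)^b+O(e^{-Ny_0}).
\]
Thus $\limsup N^bE_N\le Ca^{-b}$ with $C$ independent of $a$. Both assertions follow from
\eqref{eq:Delta}.
\end{proof}

\begin{proof}[Proof of (b) for symmetric laws]
Here $\varphi$ is real on $\R$, so $P_t'(0)=0$ for $t\in T$. Hence $\zeta_t=t$,
$\lambda_t=\varphi(t)$ and $V_t(0)\in[0.99,1.01]$. For even $N$ all terms of $\Theta_N$ are positive,
and \eqref{eq:Delta} gives $-N\Delta_N\ge\frac12E_N-O(N^{-M})$ for large even $N$.

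Let $\Lambda_b<\infty$. Choose $u_j\to\infty$ with $u_j^{2/b}\eta(u_j)\to\Lambda_b$, and put
$N_j=2\lceil1/\eta(u_j)\rceil$. The point of $T$ supplied by Lemma~\ref{lem:peaks}(c) for $u_j$ shows
that $E_{N_j}\ge cu_j^{-2}$ for large $j$. Therefore
\[
  -N_j^{1+b}\Delta_{N_j}\ge c\bigl(u_j^{2/b}\eta(u_j)\bigr)^{-b}-o(1),
\]
which gives both assertions.
\end{proof}

Without symmetry, the terms of $\Theta_N$ rotate at different speeds and may cancel. The next section
deals with this for finitely supported laws.

% =====================================================================
\section{Aligning the oscillation}\label{sec:align}

Let $Y$ take the values $y_0<\dots<y_\nu$ with positive probabilities $p_0,\dots,p_\nu$. Put
\[
  \bp=(p_1,\dots,p_\nu),\qquad \alpha=\frac1{2\pi}(y_1-y_0,\dots,y_\nu-y_0),
\]
and for $v=(v_1,\dots,v_\nu)$, with $v_0=0$,
\[
  \Phi(v)=\sum_{l=0}^\nu p_l\,e^{2\pi i(v_l-\bp\cdot v)},\qquad
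  Q(v)=2\pi^2\sum_{l=0}^\nu p_l\,(v_l-\bp\cdot v)^2 .
\]
The form $Q$ is positive definite on $\R^\nu$, with $Q(\alpha)=\frac12$. For small complex $v$ we
have $\log\Phi(v)=-Q(v)+O(|v|^3)$. Since $\E Y=0$,
\begin{equation}\label{eq:Phi}
  \varphi(u)=e^{-2\pi i\,\bp\cdot k}\,\Phi(u\alpha-k)\qquad(k\in\Z^\nu).
\end{equation}
On $\R^\nu$ the function $|\Phi|$ is $\Z^\nu$-periodic and equals $1$ only on $\Z^\nu$. Hence
\begin{equation}\label{eq:dist}
  \eta(u)\asymp\dist(u\alpha,\Z^\nu)^2\qquad(u\in\R).
\end{equation}
Completing the square in $u$, we write
\begin{equation}\label{eq:square}
  Q(u\alpha-k)=\rho(k)+\tfrac12\bigl(u-u(k)\bigr)^2 .
\end{equation}
Here $u(\cdot)$ is a linear form with $u(\alpha)=1$, and $\rho$ is a non-negative quadratic form with
kernel $\R\alpha$.

\subsection*{The leading oscillating term}

\begin{proposition}\label{prop:lattice-sum}
Let $\rho_0>0$ be small enough, and let $K=\{k\in\Z^\nu\setminus\{0\}:\rho(k)\le\rho_0\}$. Then
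$|u(k)|\ge c$ on $K$, and
\begin{equation}\label{eq:latticesum}
  -N\Delta_N=\sum_{k\in K}\frac{\cos(2\pi N\bp\cdot k)}{u(k)^2}\,e^{-N\rho(k)}
  +O\Bigl(\frac1{\sqrt N}\sum_{k\in K}\frac{e^{-N\rho(k)/2}}{u(k)^2}+\frac1{N^M}\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
For $k\in\Z^\nu\setminus\{0\}$ we have $\rho(k)+\frac12u(k)^2=Q(k)\ge c$. This gives the first
assertion.

Let $k\in K\cup\{0\}$, $\rho=\rho(k)$ and $v=u(k)\alpha-k$, so that $|v|^2\asymp\rho$. For small
complex $s$,
\[
  \log\Phi(v+s\alpha)=-\rho-\tfrac12s^2+O\bigl((|v|+|s|)^3\bigr).
\]
The first two derivatives in $s$ are $-s+O((|v|+|s|)^2)$ and $-1+O(|v|+|s|)$. By \eqref{eq:Phi} and
Rouch\'e's theorem on a circle $|s|=C\rho$, the function $\varphi'$ has a zero at $u(k)+O(\rho)$. If
$\rho=0$, the zero is $u(k)$ itself.

For small $\rho_0$ we have $\eta(u(k))\le\varepsilon$, so there is a unique $t\in T$ within $r$ of
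$u(k)$. By the uniqueness in Lemma~\ref{lem:saddle}, the zero just found is $\zeta_t$. Therefore
\[
  \zeta_t=u(k)+O(\rho),\qquad
  \lambda_t=e^{-2\pi i\,\bp\cdot k}\,e^{-\rho+O(\rho^{3/2})},\qquad
  V_t(0)=1+O(\sqrt\rho).
\]

The map $k\mapsto t$ is injective for small $\rho_0$. Indeed, if $k$ and $k'$ have the same image,
then $u(k-k')=O(\rho_0)$ and $\rho(k-k')\le4\rho_0$. So $Q(k-k')=O(\rho_0)$, and $k=k'$. By
\eqref{eq:dist} and \eqref{eq:square}, the image of the map contains every $t\in T$ for which
$\eta(t)$ is below some positive constant. The remaining points of $T$ contribute $O(e^{-cN})$ to
$\Theta_N$ and $E_N$.

For $k\in K$, the corresponding term of $\Theta_N$ differs from
$u(k)^{-2}e^{-2\pi iN\bp\cdot k}e^{-N\rho}$ by at most
\[
  Cu(k)^{-2}\bigl(\sqrt\rho+N\rho^{3/2}\bigr)e^{-3N\rho/4}\le CN^{-1/2}u(k)^{-2}e^{-N\rho/2}.
\]
The corresponding term of $E_N$ is at most $Cu(k)^{-2}e^{-N\rho/2}$. Insert these bounds in
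\eqref{eq:Delta} and pair $k$ with $-k$.
\end{proof}

For a Bernoulli variable, $\rho\equiv0$ and $u(k)=2\pi\sigma k$. The main sum in
\eqref{eq:latticesum} is then the Frame--Johnson term $B_2(h_N)/(2pq)$.

\subsection*{Choosing the number of summands}

We need values of $N$, of a prescribed order of magnitude, for which all the dominant cosines in
\eqref{eq:latticesum} are positive. The next lemma provides them. Its proof splits a rotation of the
torus into a slow drift and a part that equidistributes in a closed subgroup. This is a standard
device of equidistribution theory; compare~\cite[\S1.1]{tao}.

\begin{lemma}[Alignment of phases]\label{lem:align}
Let $N_j\to\infty$, and let $\|\cdot\|_j$ be Euclidean norms on $\R^\nu$ with $\|k\|_j\ge c_0>0$ for
all $j$ and all $k\in\Z^\nu\setminus\{0\}$. There are a subsequence and a constant $A$ with the
following property. For all $\tau,R>0$ and all sufficiently large $j$ in the subsequence, some integer
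$n\in[\tau N_j,2\tau N_j]$ satisfies
\[
  \dist(n\,\bp\cdot k,\Z)\le A\tau R+\tfrac1{100}
  \qquad\text{for all }k\in\Z^\nu\text{ with }\|k\|_j\le R .
\]
\end{lemma}

\begin{proof}
Every lattice in a Euclidean space of dimension $\nu$ has a basis for which the product of the
lengths is at most $2^{\nu(\nu-1)/4}$ times the covolume~\cite[\S1]{lll}. Take such a basis
$e_{1,j},\dots,e_{\nu,j}$ of $\Z^\nu$ for $\|\cdot\|_j$. If $k=\sum_lg_le_{l,j}$, then Cramer's rule
and Hadamard's inequality give $|g_l|\,\|e_{l,j}\|_j\le2^{\nu(\nu-1)/4}\|k\|_j$. Hence
$|g|\le C_0\|k\|_j$, where $C_0$ depends only on $\nu$ and $c_0$. Put
$\theta_j=(\bp\cdot e_{l,j})_{l\le\nu}$, so that $\bp\cdot k=g\cdot\theta_j$.

Let $\langle x\rangle\in(-\frac12,\frac12]$ be the residue of $x$ modulo $1$. By a diagonal argument,
pass to a subsequence along which $N_j\langle g\cdot\theta_j\rangle$ converges in $[-\infty,\infty]$
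for every $g\in\Z^\nu$. The vectors $g$ with a finite limit form a subgroup $H$ of $\Z^\nu$, and the
limit is additive on $H$. It therefore equals $g\cdot\beta$ for some $\beta\in\R^\nu$. Put
$\theta_j'=\theta_j-\beta/N_j$. Then
\[
  N_j\dist(g\cdot\theta_j',\Z)\longrightarrow
  \begin{cases}0,&g\in H,\\ \infty,&g\notin H.\end{cases}
\]

Fix $\tau>0$. The average of $e^{2\pi in\,g\cdot\theta_j'}$ over the integers
$n\in[\tau N_j,2\tau N_j]$ tends to $1$ for $g\in H$. For $g\notin H$ it tends to $0$, by summing the
geometric series. So the empirical distribution of the points $n\theta_j'\in\R^\nu/\Z^\nu$ converges
weakly to the Haar measure of the annihilator of $H$. The support of this measure contains $0$. Hence
there are integers $n_j\in[\tau N_j,2\tau N_j]$ with $n_j\theta_j'\to0$ in $\R^\nu/\Z^\nu$.

Finally,
\[
  n_j\,\bp\cdot k=g\cdot(n_j\theta_j')+\frac{n_j}{N_j}\,g\cdot\beta .
\]
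Uniformly for $\|k\|_j\le R$, the first term is $o(1)$ modulo $1$, and the second has modulus at most
$2\tau C_0|\beta|R$. Take $A=2C_0|\beta|$, which does not depend on $\tau$ or $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}(b) for finitely supported laws]
Let $\Lambda_b<\infty$.

\emph{Step 1: the scales.} For $k\in K$ put $F(k)=|u(k)|^{2/b}\rho(k)$. This is positive because $X$
is non-lattice. Only finitely many $k\in K$ have $|u(k)|$ below a given bound. Let $F_*$ be the lower
limit of $F(k)$ as $|u(k)|\to\infty$ in $K$. By \eqref{eq:dist} and \eqref{eq:square},
$c\Lambda_b\le F_*\le C\Lambda_b$.

Choose $k_j\in K$ such that $u_j:=|u(k_j)|\to\infty$, $F(k_j)\to F_*$, and
\[
  F(k)\ge cF(k_j)\qquad\text{for all }k\in K\text{ with }|u(k)|\le u_j .
\]
If $F_*>0$, then $\inf_KF>0$, and any sequence realising the lower limit will do. If $F_*=0$, let
$k_j$ minimise $F$ on $\{k\in K:|u(k)|\le j\}$. Put $N_j=1/\rho(k_j)$, so that $N_j\to\infty$. The
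choice of $k_j$ gives
\begin{equation}\label{eq:record}
  \frac{u_j^2}{u(k)^2}\le C\bigl(1+N_j\rho(k)\bigr)^b\qquad(k\in K).
\end{equation}

Define $\|k\|_j^2=u(k)^2/u_j^2+N_j\rho(k)$. These norms are bounded below on $\Z^\nu\setminus\{0\}$,
uniformly in $j$. On $K$ this follows from \eqref{eq:record}, and off $K$ from $\rho(k)>\rho_0$. Pass
to the subsequence given by Lemma~\ref{lem:align}.

\emph{Step 2: the positive terms.} Let $0<\tau<\frac14$, to be fixed below. Put $L=\tau^{-1/2}$ and
$R=2\tau^{-3/4}$, and let $n=n_j$ be the integer given by the lemma. In what follows, the constants
$C$ do not depend on $\tau$ or $j$. Call $k\in K$ \emph{central} if $|u(k)|\le Lu_j$ and
$n\rho(k)\le L$. A central vector has $\|k\|_j^2\le L^2+L/\tau\le R^2$. If $\tau$ is so small that
$2A\tau^{1/4}+\frac1{100}\le\frac16$, then
\[
  \cos(2\pi n\,\bp\cdot k)\ge\tfrac12\qquad\text{for every central }k .
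\]
Let
\[
  Z=\#\{k\in\Z^\nu:\ |u(k)|\le u_j,\ n\rho(k)\le1\}.
\]
This set contains $0$ and $\pm k_j$, so $Z\ge3$. For large $j$ its non-zero members are central. At
$N=n$, the central terms of the main sum in \eqref{eq:latticesum} therefore add up to at least
\begin{equation}\label{eq:positive}
  \frac{Z-1}{2e\,u_j^2}\ge\frac Z{9u_j^2}.
\end{equation}

\emph{Step 3: the other terms.} For $U,l\ge1$, the cylinder $\{|u(k)|\le Uu_j,\ n\rho(k)\le l\}$ in
$\R^\nu$ is covered by at most $CUl^\nu$ translates of $\{|u(k)|\le u_j/2,\ n\rho(k)\le\frac14\}$.
Taking differences shows that each translate contains at most $Z$ integer points. So the cylinder
contains at most $CUl^\nu Z$ integer points.

Split the range $|u(k)|>Lu_j$ dyadically in $|u(k)|$, and into shells $l-1\le n\rho(k)\le l$. This
gives
\begin{equation}\label{eq:far}
  \sum_{\substack{k\in K\\|u(k)|>Lu_j}}\frac{e^{-n\rho(k)/2}}{u(k)^2}
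  \le C\sum_{m\ge0}\sum_{l\ge1}\frac{2^mL\,l^\nu Z\,e^{-l/2}}{(2^mLu_j)^2}
  \le\frac CL\cdot\frac Z{u_j^2}.
\end{equation}
In the $l$-th shell, \eqref{eq:record} gives $u(k)^{-2}\le C(l/\tau)^bu_j^{-2}$. Hence
\begin{equation}\label{eq:shell}
  \sum_{\substack{k\in K,\ |u(k)|\le Lu_j\\ l-1\le n\rho(k)\le l}}\frac{e^{-n\rho(k)/2}}{u(k)^2}
  \le CL^{1+2b}\,l^{\nu+b}e^{-l/2}\cdot\frac Z{u_j^2}.
\end{equation}
Every non-central vector of $K$ is counted in \eqref{eq:far}, or in \eqref{eq:shell} with $l>L$. The
non-central terms therefore have total modulus at most
\[
  C\Bigl(\frac1L+L^{1+2b}\sum_{l>L}l^{\nu+b}e^{-l/2}\Bigr)\frac Z{u_j^2}.
\]
Now fix $\tau$ so small that this is at most $Z/(18u_j^2)$ and the condition of Step~2 holds.

\emph{Step 4: conclusion.} By \eqref{eq:far} and \eqref{eq:shell}, the latter summed over all
$l\ge1$, the error term of \eqref{eq:latticesum} is $O_\tau(n^{-1/2}Zu_j^{-2}+n^{-M})$. Together with
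\eqref{eq:positive} and Step~3, this gives for large $j$
\[
  -n\Delta_n\ge\frac Z{20u_j^2}-O(n^{-M}).
\]
Multiply by $n^b\ge\tau^bN_j^b$, and use $N_j^bu_j^{-2}=F(k_j)^{-b}$ and $b<M$. We obtain
\[
  -n_j^{1+b}\Delta_{n_j}\ge\frac{\tau^b}{20}\,F(k_j)^{-b}-o(1).
\]
Since $F(k_j)\to F_*\le C\Lambda_b$, both assertions follow.
\end{proof}

\subsection*{The arithmetic of the atoms}

A vector $\xi\in\R^{\nu-1}$, $\nu\ge2$, is \emph{badly approximable} if
$\liminf_{m\to\infty}m^{1/(\nu-1)}\dist(m\xi,\Z^{\nu-1})>0$, where $m$ runs over the integers. By
Dirichlet's theorem this lower limit is finite for every $\xi$.

\begin{corollary}[Laws with $\nu+1$ atoms]\label{cor:atoms}
Let $X$ take the values $x_0<\dots<x_\nu$, $\nu\ge2$, with arbitrary positive probabilities. Put
\[
  \xi=\Bigl(\frac{x_l-x_0}{x_1-x_0}\Bigr)_{l=2}^{\nu},\qquad
  \Delta_N=D_N-\sum_{m=0}^\nu\frac{\delta_m}{N^m}.
\]
\begin{itemize}
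\item[(i)] $\Delta_N$ is not $o(N^{-\nu})$.
\item[(ii)] $\Delta_N=O(N^{-\nu})$ if and only if $\xi$ is badly approximable.
\item[(iii)] For Lebesgue-almost every $\xi$, we have $\Delta_N=O(N^{-\gamma})$ for every
$\gamma<\nu$.
\end{itemize}
\end{corollary}

\begin{proof}
Suppose first that $X$ is a lattice variable. Then $\xi$ is rational and hence not badly
approximable. An increasing affine map, which does not change $Y$, brings us to the setting of
Corollary~\ref{cor:lattice}. There $N\Delta_N=-B_2(h_N)/(2\sigma^2)+O(N^{-1})$. Along a subsequence
$\dist(N\mu,\Z)\to0$, and so $B_2(h_N)\to\frac16$. Thus $\Delta_N$ is not even $o(N^{-1})$, and (i)
and (ii) hold.

Now let $X$ be non-lattice. We have $\alpha=\alpha_1(1,\xi)$. If $m$ is an integer nearest to
$u\alpha_1$, then $\dist(m\xi,\Z^{\nu-1})\le C\dist(u\alpha,\Z^\nu)$, and the two distances are equal
when $u=m/\alpha_1$. By \eqref{eq:dist},
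\begin{equation}\label{eq:dioph}
  \Lambda_b\asymp\Bigl(\liminf_{m\to\infty}m^{1/b}\dist(m\xi,\Z^{\nu-1})\Bigr)^2 .
\end{equation}
Parts (i) and (ii) are Theorem~\ref{thm:size} with $b=\nu-1$ and $M=\nu$. By the Borel--Cantelli
lemma, for almost every $\xi$ the right side of \eqref{eq:dioph} is infinite for all $0<b<\nu-1$.
This gives (iii).
\end{proof}

\begin{example}[Three atoms]
Let $X$ take the values $0,1,\xi$, where $\xi>1$, with any positive probabilities. Then
$\Delta_N=D_N-1-\delta_1N^{-1}-\delta_2N^{-2}$.
\begin{itemize}
\item For rational $\xi$, it is $O(N^{-1})$ and not $o(N^{-1})$.
\item For $\xi=\sqrt2$, or any irrational number with bounded partial quotients, it is $O(N^{-2})$
and not $o(N^{-2})$.
\item For a Liouville number $\xi$, it is $o(N^{-1})$, but by \eqref{eq:dioph} it is not
$O(N^{-1-b})$ for any $b>0$.
\end{itemize}
The expansion \eqref{eq:main} holds to all orders in each case. Its constant is uniform when $\xi$ is
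bounded and the probabilities are bounded below.
\end{example}

% =====================================================================
\section{Concluding remarks}

\begin{enumerate}
\item The integer powers and the bounded coefficients in \eqref{eq:el} do not depend on a closed
formula or on a lattice; moments suffice. The Bernoulli polynomials arise when the saddle points form
an arithmetic progression and have the same local shape.
\item The constant in \eqref{eq:main} is uniform over laws with a common $\Gamma$, whatever their
arithmetic. It is not uniform when the standardised law degenerates, as it does for Bernoulli
summands with $p\to0$.
\item The converse statements of Theorem~\ref{thm:size} are proved only for symmetric laws and for
finitely supported laws. Section~\ref{sec:align} uses the fact that, to the accuracy required, the
phase of $\lambda_t$ is a linear function of an integer vector. We do not know whether the converses
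hold for every non-lattice law with an exponential moment.
\end{enumerate}

% =====================================================================
\end{document}
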